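\documentclass[journal,12pt,onecolumn]{IEEEtran}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ns}{\bar{\mathbf{s}}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Number of Cubature Points Needed to Invert a Contracting Analytic Filter}
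\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An inverse filter estimates the state of an adversary's forward filter from noisy observations of its actions. The inverse cubature and quadrature Kalman filters approximate this posterior by a Gaussian, and the quadrature version uses exponentially many points in the state dimension. We ask how many points are needed to follow the \emph{exact} posterior with expected error $\varepsilon$ at all times, the error being measured on analytic test functions. We assume an analytic, contracting forward filter that is affine in its measurement, a bounded analytic action map, and Gaussian noises of fixed dimensions. Let $d$ be the dimension of the forward filter's state, $\ell=\log(1/\varepsilon)$ and $b=\min\{\log d,\ell\}$. If the forward gain is state-independent, or has Lipschitz constant at most a small multiple of $\ell^{-1/2}$, we construct a deterministic filter with positive weights and $\exp(O(\sqrt{\ell b\log(2\ell/b)}))$ points. This is at most $d^{C(\eta)}\varepsilon^{-\eta}$ for every $\eta>0$. For $d\geq\ell$, the exponent is worst-case optimal up to a constant factor, even among randomized rules with signed weights. We also show that any fixed state dependence of the gain that preserves contraction in mean changes the best dimension-free count from $\exp(\Theta(\ell))$ to $\exp(\Theta(\ell^2))$.
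\end{abstract}

\section{Introduction}
A cognitive radar tracks a target and adapts its transmissions to its current estimate. A target that intercepts these transmissions can try to work out what the radar believes. Krishnamurthy and Rangaswamy \cite{kr2019} formulated this task as \textit{inverse filtering}. An `attacker' runs a forward filter on noisy measurements of a `defender'. The defender knows its own trajectory, observes the attacker's actions in noise, and seeks the conditional law of the attacker's estimate.

Exact recursions are available for linear Gaussian systems \cite{kr2019} and for finite hidden Markov models \cite{mattila2020}, where the support of the posterior grows exponentially with time. For non-linear systems, inverses of the extended and unscented Kalman filters (KFs) were proposed in \cite{iekf,iukf}. Singh, Mishra and Chattopadhyay \cite{ickf} then brought numerical integration to the problem, by inverting the cubature KF (CKF) \cite{ckf} and the quadrature KF (QKF) \cite{ito}; see also \cite{thesis}. These filters retain only a mean and a covariance, so refining their integration rule does not in general recover the exact posterior. Moreover, as \cite{ickf} points out, the inverse QKF needs a number of points exponential in the state dimension. The inverse particle filter \cite{ipf} does converge to the exact posterior, but it is a Monte Carlo method.

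This leaves a basic question. Can cubature compute the exact inverse filter, for all time, at a cost that is moderate in both dimension and accuracy? How many points does that take?

Existing integration methods do not settle the question. By Tchakaloff's theorem \cite{tchakaloff}, the moments of a $d$-dimensional law up to degree $\ell$ can be matched with $\binom{d+\ell}{\ell}$ points. Litterer and Lyons \cite{litterer} used such \textit{recombination} repeatedly on small patches, and Lee and Lyons \cite{leelyons} built a filter on it. This is the closest precursor of our algorithm. However, accuracy $\varepsilon$ calls for a degree of order $\ell=\log(1/\varepsilon)$, and the count is then $\exp(\Theta(\ell\log(2d/\ell)))$ for $d\geq\ell$. Dimension-independent sparse quadrature \cite{schillings,griebel} relies on domains of analyticity that widen from one variable to the next. A non-linear filter need not have this property: an old measurement has a small effect on the estimate, but that effect need not be any smoother.

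\textbf{Contributions:} We consider analytic, contracting forward filters with a $d$-dimensional state, and bounded analytic action maps. The dimensions of the measurement and of the action are fixed. For $d\geq2$ and $\varepsilon\leq1/e$, put
\begin{equation}
\ell=\log\frac1\varepsilon,\qquad b=\min\{\log d,\ell\},\qquad
\Gamma(\varepsilon,d)=\sqrt{\ell\,b\,\log(2\ell/b)}.\label{eq:Gamma}
\end{equation}
\begin{enumerate}
\item We construct a deterministic inverse filter with positive weights that has expected error at most $\varepsilon$ at every time and uses $\exp(O(\Gamma))$ points (Theorem~\ref{thm:upper}). This holds when the Lipschitz constant $\kappa$ of the forward gain is at most a small multiple of $\ell^{-1/2}$. The filter matches moments of high degree in the attacker's recent \emph{measurement noise}, but only moments of low degree in the state.
\item For $d\geq\ell$, we prove that $\exp(\Omega(\Gamma))$ points are necessary in the worst case, however the points and weights are chosen (Theorem~\ref{thm:lower}).
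\item The noise driving the inverse CKF is non-additive, because the forward gain depends on the state \cite{ickf}. We show that non-additivity changes the complexity. The best bound valid in all dimensions is $\exp(\Theta(\ell))$ for $\kappa=0$, and $\exp(\Theta(\ell^2))$ for each fixed admissible $\kappa>0$ (Theorem~\ref{thm:gain}).
\end{enumerate}
To our knowledge, these are the first matching bounds on the size of an inverse filter. Uniformity in time rests on a forgetting estimate. The mixing condition of \cite{delmoral} fails here because the transition kernel is singular. The results of \cite{tong} allow singular kernels but give no rate, and those of \cite{whiteley} require log-concavity. We therefore prove the estimate that we need.

Section~\ref{sec:model} gives the model and Section~\ref{sec:filter} the filter. Section~\ref{sec:analysis} contains the theorems and their proofs. Section~\ref{sec:examples} checks the assumptions for a Bayesian attacker and a CKF attacker, and Section~\ref{sec:summary} concludes.

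We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for a given norm on $\Cx^d$, or for the induced operator norm. The transpose $(\cdot)^T$ involves no conjugation. The integral of $\phi$ under a measure $\pi$ is $\pi\phi$. Unless stated otherwise, positive constants $c,C,C_0,\ldots$ depend only on the parameters $\lambda,M,m,n_a$ introduced below. They never depend on $d$, $\varepsilon$ or time. Unnumbered constants may change from line to line.

\section{System model}
\label{sec:model}
The attacker measures the defender's state $\mathbf{x}_k$ as $\mathbf{y}_k=h(\mathbf{x}_k)+\mathbf{R}^{1/2}\bv_k\in\R^m$. Let $\bs_k\in\R^d$ collect everything its filter stores. For a CKF or QKF tracking $n_x$ variables, this is a mean and a covariance, so $d=n_x(n_x+3)/2$. The updates of these filters are affine in $\mathbf{y}_k$. We fix the defender's trajectory, which is known to it and independent of the noises, and obtain
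\begin{align}
\bs_k&=T_k(\bs_{k-1},\bv_k)\doteq F_k(\bs_{k-1})+\mathbf{K}_k(\bs_{k-1})\bv_k,\label{eq:state}\\
\ba_k&=g_k(\bs_k)+\bm{\epsilon}_k.\label{eq:action}
\end{align}
Here $\ba_k\in\R^{n_a}$ is the whitened observation of the attacker's action, all $\bv_k$ and $\bm{\epsilon}_k$ are independent standard Gaussian vectors, and $\bs_0$ is known. We write $T_{j,k}(\bs)$ for the state at time $k$ obtained from the state $\bs$ at time $j$ with the noises $\bv_{j+1},\ldots,\bv_k$.

Fix $0<\lambda<1$ and $M\geq2$. We assume the following for all $k$.

\noindent\textbf{C1.} There is a closed convex set $\cS\subseteq\R^d$ with $\bs_0\in\cS$ and $T_k(\cS\times\R^m)\subseteq\cS$. The real maps $F_k,\mathbf{K}_k,g_k$ extend holomorphically from $\cS$ to
\[
\cT=\{\bz\in\Cx^d:\ \|\bz-\bs\|<1\text{ for some }\bs\in\cS\}.
\]
\textbf{C2.} On $\cT$, the map $F_k$ is $\lambda$-Lipschitz, $\|\mathbf{K}_k\|\leq M$, and $\mathbf{K}_k$ is $\kappa$-Lipschitz, where $0\leq\kappa\leq(1-\lambda)/(2\sqrt m)$.

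\noindent\textbf{C3.} On $\cT$, the map $g_k$ is $M$-Lipschitz and $|g_k|\leq M$.

The width $1$ in \textbf{C1} only fixes the scale of the norm. By \textbf{C2}, the map $T_k(\cdot,\bv_k)$ has Lipschitz constant at most $\Lambda_k=\lambda+\kappa|\bv_k|$, and
\begin{equation}
\E\Lambda_k\leq\bar\lambda\doteq(1+\lambda)/2<1.\label{eq:mean}
\end{equation}
This is the sense in which the forward filter is assumed stable. It concerns forgetting of the initial estimate, and differs from the boundedness of the tracking error used in \cite{ickf}.

The defender can compute the \textit{nominal path} $\ns_0=\bs_0$, $\ns_k=F_k(\ns_{k-1})$. We have
\begin{equation}
\|\bs_k-\ns_k\|\leq\lambda\|\bs_{k-1}-\ns_{k-1}\|+M|\bv_k|,
\qquad\text{and hence}\qquad \sup_k\E e^{\|\bs_k-\ns_k\|}\leq C.\label{eq:nominal}
\end{equation}
The \textit{exact inverse filter} $\pi_k$ is the conditional law of $\bs_k$ given $\ba_1,\ldots,\ba_k$.

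\begin{definition}[Cubature filter and its error]
An $N$-point cubature filter outputs, at each time $k$, a measure $\hat\pi_k=\sum_{i=1}^N\omega_i\delta_{\bs^i}$ with points $\bs^i\in\cS$ and real weights $\omega_i$. These may depend measurably on the model, on $\ba_1,\ldots,\ba_k$ and on independent random numbers. Let $\Phi_k$ be the set of holomorphic $\phi:\cT\to\Cx$ with $|\phi(\bz)|\leq1+\|\bz-\ns_k\|^2$. The error is
\[
\dist(\hat\pi_k,\pi_k)=\sup_{\phi\in\Phi_k}|\hat\pi_k\phi-\pi_k\phi|.
\]
\end{definition}

This error controls the first and second moments about $\ns_k$, and the predicted mean of any bounded analytic action. By Cauchy's estimate, if $\bs,\bs'\in\cS$ lie within $\rho$ of $\ns_k$, then
\begin{equation}
|\phi(\bs)-\phi(\bs')|\leq C(1+\rho)^2\min\{1,\|\bs-\bs'\|\}\qquad(\phi\in\Phi_k).\label{eq:philip}
\end{equation}

Up to a factor that does not depend on the state, the likelihood of $\ba_i$ is
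\[
G_i(\bz)=\exp\big(\ba_i^Tg_i(\bz)-\tfrac12g_i(\bz)^Tg_i(\bz)\big).
\]
For a window of at most $n$ consecutive times, let $B=\exp\sum_i(M|\ba_i|+M^2/2)$, the sum being over the window. Any product $\prod_i|G_i(\bz_i)|$ over distinct times in the window, with $\bz_i\in\cT$, lies in $[1/B,B]$. Since $|\ba_i|\leq M+|\bm{\epsilon}_i|$, Chernoff's bound gives a constant $C_1$ with
\begin{equation}
\Prob(B>e^{C_1n})\leq e^{-n}.\label{eq:B}
\end{equation}

\section{Inverse Filter with Recombination}
\label{sec:filter}
To produce $\hat\pi_k$, the filter starts on the nominal path $W$ steps earlier, or at time $0$ if $k<W$, and processes the actions in between. With $x=\ell/b\geq1$, its main parameters are
\begin{equation}
W=\lceil C_0\ell\rceil,\qquad L=C_2W,\qquad D=\big\lceil\sqrt{x\log(2x)}\,\big\rceil.\label{eq:par}
\end{equation}
Here $C_2$ is an integer at least $\max\{m,6C_1+4\}$, and $C_0$ is chosen in the proof of Theorem~\ref{thm:upper}. The numbers $L$ and $D$ bound the degrees in the noise and in the state, respectively. We also set
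\begin{equation}
V=\sqrt{32L},\quad R_0=\frac{M(V+1)}{1-\lambda},\quad
\Delta=\frac{1-\bar\lambda}{64M\sqrt m},\quad
J=\left\lceil\frac{L/D+\log(8R_0)}{\log(1/\bar\lambda)}\right\rceil.\label{eq:par2}
\end{equation}

\textbf{Noise nodes:} Tile $\R^m$ by cubes of side $\Delta$ centered on $\Delta\mathbb{Z}^m$. Let $\mathcal V$ be the union of the cubes whose centers have norm at most $V$. On each of them, take the tensor product of the $L$-point Gauss rules for the standard Gaussian weight restricted to the cube. The nodes lie in the cube, the weights are positive, and the rule is exact for polynomials of degree below $L$. These nodes are computed offline.

\textbf{Cells:} Each point carries a weight, a state $\bs$, and a \textit{history} $\bw$. The history lists the last $J$ noise nodes used to generate the point, or all of them if there are fewer. The point's \textit{cell} is the list $\bc$ of the centers of the corresponding cubes. A cell is \textit{admissible} if $|\bc|\leq V$.

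\begin{algorithm}
\caption{Inverse cubature filter with recombination}
\label{alg:main}
\begin{algorithmic}[1]
\State Start with one point of weight $1$, state $\ns_{\max\{k-W,0\}}$ and empty history.
\For{each time $i$ in the window}
\State \textit{Time update:} Replace each point by one child for each noise node $\bv$. The child has state $T_i(\bs,\bv)$, and its weight is the product of the two weights. Update its history, and discard it if its cell is not admissible.
\State \textit{Measurement update:} Multiply each weight by $G_i$ evaluated at the point's state.
\State \textit{Recombination:} In each cell, select and reweight a subset of the points, preserving the weighted sum of every monomial $\bw^\alpha\bs^\beta$ of degree below $L$ in $\bw$ and below $D$ in $\bs$. Keep at most as many points as there are monomials.
\EndFor
\State Normalize the weights and return the resulting measure $\hat\pi_k$.
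\end{algorithmic}
\end{algorithm}

Recombination is the usual Carath\'eodory reduction \cite{litterer}. If a cell has more points than monomials, some non-zero perturbation of the weights changes none of the sums. Its entries add up to zero, because the constant is one of the monomials. We move along it until a weight vanishes, and repeat. The remaining weights are positive, and the cost is polynomial in the numbers of points and monomials. Children from the cube centered at $\mathbf 0$ are never discarded, so the final normalization is well defined.

\begin{remark}[Why two degrees]
The last $J$ noise values determine the state up to a remainder of order $\bar\lambda^J$. There are only $mJ$ such variables, so a high degree in them is affordable. The remainder has $d$ coordinates, but it is so small that a degree $D$ of order $\ell/J$ suffices. The logarithms of the two counts are about $J\log(2D)$ and $D\log d$, and balancing them gives $\Gamma$.
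\end{remark}

\section{Performance Analyses}
\label{sec:analysis}

\subsection{Forgetting}
For $n\leq k$, let $\pi_k^{(n)}$ be the posterior computed from the last $n$ actions as if $\bs_{k-n}$ were equal to $\ns_{k-n}$. The proof below combines regeneration, in the spirit of \cite{comets}, with an exchange between two independent copies, as in disagreement percolation \cite{vandenberg}.

\begin{proposition}
\label{prop:forget}
Under \textbf{C1}--\textbf{C3}, there are constants $C$ and $0<\gamma\leq1$ such that
\[
\Prob\big(\dist(\pi_k^{(n)},\pi_k)>e^{-\gamma n}\big)\leq Ce^{-\gamma n}\qquad(1\leq n\leq k).
\]
\end{proposition}
\begin{proof}
Relabel the window as $1,\ldots,n$. The state $\bs_0$ is now random, and satisfies the moment bound in \eqref{eq:nominal}. We may assume that $n$ is large.

\textit{Step 1: two copies.} Given the states and actions, draw independent $u_i$, uniform on $[0,G_i(\bs_i)]$. Let $\mu$ be the law of $\bs_0$ given the earlier actions. Given all the actions, the law of $(\bs_0,\bv_{1:n},u_{1:n})$ is proportional to the product of $\mu$, Gaussian measure and Lebesgue measure, restricted to the set
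\begin{equation}
\{0\leq u_i\leq G_i(\bs_i)\text{ for all }i\}.\label{eq:slice}
\end{equation}
Conditionally independently, draw a primed copy from the same formula with $\delta_{\ns_0}$ in place of $\mu$. The conditional laws of $\bs_n$ and $\bs'_n$ are the two measures to be compared.

Let $q$ be the density of the window's actions given the earlier ones. Let $q'$ be their density in the \textit{restarted model}, whose state starts at $\ns_0$, and let $\E'$ denote expectation in that model. For $\eta>0$, put $\mathcal E=\{q\leq e^{2\eta n}q'\}$. Every non-negative function $H$ of the primed copy and the window's actions satisfies
\begin{equation}
\E[1_{\mathcal E}H]\leq e^{2\eta n}\,\E'H.\label{eq:transfer}
\end{equation}

For each fixed $\eta$, the probability of $\mathcal E^c$ is exponentially small in $n$. To see this, let $\Prob^*$ be the law under which the window's actions are generated from the states $T_{0,i}(\ns_0)$, all else being unchanged. Then $\Prob^*(\mathcal E^c)\leq e^{-2\eta n}$, so
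\[
\Prob(\mathcal E^c)\leq e^{-\eta n}+\Prob\big(\log(d\Prob/d\Prob^*)>\eta n\big).
\]
Under $\Prob$, given $\bs_0$ and $\bv_{1:n}$, the log-likelihood ratio is $\mathcal N(S/2,S)$. Here $S=\sum_i|\bm\delta_i|^2$ and $\bm\delta_i=g_i(\bs_i)-g_i(T_{0,i}(\ns_0))$. We have $|\bm\delta_i|\leq2M$, and $\E|\bm\delta_i|\leq C\bar\lambda^i$ by \eqref{eq:mean}. The terms with $i\leq\eta n/(8M^2)$ contribute at most $\eta n/2$ to $S$. Markov's inequality for the other terms shows that $\Prob(S>\eta n)$ is exponentially small. When $S\leq\eta n$, the log-likelihood ratio exceeds $\eta n$ with conditional probability at most $e^{-\eta n/8}$.

\textit{Step 2: cuts.} Let $t$ be a large integer, to be fixed independently of $n$ and $\eta$. Define
\[
\rho_0=\max\{t^2,\|\bs_0-\ns_0\|\},\qquad \rho_i=\max\{t^2,\lambda\rho_{i-1}+M|\bv_i|\},
\]
so that $\|\bs_i-\ns_i\|\leq\rho_i$. For $j<i$, let
\[
\underline G_{j,i}=\inf\{G_i(T_{j,i}(\bs)):\ \bs\in\cS,\ \|\bs-\ns_j\|\leq t^2\}.
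\]
Let $\mathcal J$ be the set of multiples of $t$ in $[0,n/2]$. Call $j\in\mathcal J$ a \textit{cut} if $\rho_j=t^2$ and $u_i\leq\underline G_{j,i}$ for all $j<i\leq n$. Call it \textit{clear} if $\rho_j=t^2$ and this inequality holds for all $j+t<i\leq n$. We show that, outside an event of probability $Ce^{-cn}$, at most $n/(8t)$ elements of $\mathcal J$ are not clear.

First put $z_j=\lambda^j\|\bs_0-\ns_0\|+M\sum_{i\leq j}\lambda^{j-i}|\bv_i|$. Looking back to the last time at which $\rho$ was equal to $t^2$, if any, gives
\begin{equation}
\rho_j\leq\max\{t^2,\lambda t^2+z_j\}.\label{eq:rho}
\end{equation}
By Chernoff's bound, $\sum_{j\leq n}z_j\leq Cn$ with probability at least $1-Ce^{-n}$, where $C$ does not depend on $t$. On this event, at most $Cn/((1-\lambda)t^2)$ times have $\rho_j>t^2$. This is at most $n/(16t)$ for large $t$.

Next, call $(j,i]$ a \textit{defect} if $j\in\mathcal J$, $i-j>t$, $\rho_j=t^2$ and $u_i>\underline G_{j,i}$. When $\rho_j=t^2$, all the values of $g_i$ that enter $\underline G_{j,i}$ lie within $r=2Mt^2\prod_{j<l\leq i}\Lambda_l$ of $g_i(\bs_i)$. Let $p$ be the standard Gaussian density on $\R^{n_a}$. Given $\bs_0$ and $\bv_{1:n}$, the probability of this defect is at most
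\[
\int\Big(p(\ba)-\inf_{|\mathbf e|\leq r}p(\ba-\mathbf e)\Big)d\ba\leq Cr.
\]
Under the same conditioning, the pairs $(\ba_i,u_i)$ are independent across $i$. By \eqref{eq:mean}, a given family of disjoint intervals therefore consists of defects with probability at most $\prod(Ct^2\bar\lambda^{i-j})$.

Suppose that more than $n/(16t)$ elements of $\mathcal J$ start a defect. Select disjoint defects greedily from left to right. One of length $l>t$ accounts for at most $2l/t$ starting points, so the total length selected is at least $n/32$. Summing over all such families bounds the probability by
\[
\bar\lambda^{n/64}\Big(1+Ct^2\sum_{l>t}\bar\lambda^{l/2}\Big)^n\leq\bar\lambda^{n/128}
\]
for large $t$. We fix such a $t$. The same estimates hold in the restarted model, and pass to the primed copy through \eqref{eq:transfer}.

\textit{Step 3: a common cut.} Call $j\in\mathcal J$ a \textit{trial} if it is clear for both copies and $\sum_{j<i\leq j+t}|\ba_i|\leq t^2$. If $B\leq e^{C_1n}$, the last condition fails at most $C_1n/t^2$ times, and we may assume $t\geq16C_1$. The set $\mathcal J$ has at least $n/(2t)$ elements. Hence, on $\mathcal E$, there are at least $n/(8t)$ trials, outside an event of probability $Ce^{(2\eta-c)n}$.

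Condition on the actions, on $\bs_0$ and on both noise sequences. Reveal the independent variables $u_i,u_i'$ backwards in time. Whether $j$ is a trial is known before the block $(j,j+t]$ is revealed. Since $G_i(\bs)/G_i(\bs')\geq\exp(-2M|\ba_i|-M^2/2)$ on $\cS$, a trial is a cut for both copies with conditional probability at least $p_0=\exp(-4Mt^2-M^2t)$. The probability that there are at least $n/(8t)$ trials and all of them fail is thus at most $(1-p_0)^{n/(8t)}$. If $\mathcal C$ is the event that a common cut exists, we obtain
\begin{equation}
\Prob(\mathcal E\setminus\mathcal C)\leq Ce^{(2\eta-c)n},\label{eq:nocut}
\end{equation}
with $c$ independent of $\eta$.

\textit{Step 4: the exchange.} On $\mathcal C$, let $\tau$ be the last common cut, and exchange $(\bv_i,u_i)$ with $(\bv_i',u_i')$ for all $i>\tau$. Outside $\mathcal C$, change nothing. Both states at time $\tau$ lie within $t^2$ of $\ns_\tau$, so both copies still satisfy \eqref{eq:slice}. Since $\rho_\tau=\rho'_\tau$, the cuts at times $j\geq\tau$ are simply exchanged, and $\tau$ is unchanged. The exchange is therefore an involution that preserves the conditional law of the pair given the actions.

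Let $\bs''_n$ be the final state of the first copy after the exchange. It has the same conditional law as $\bs_n$, and lies within $\max\{\rho_n,\rho_n'\}$ of $\ns_n$. On $\mathcal C$,
\[
\|\bs_n''-\bs_n'\|\leq2t^2\sum_{0\leq j\leq n/2}\ \prod_{j<i\leq n}\Lambda_i'.
\]
The right side has $\E'$-expectation at most $C\bar\lambda^{n/2}$. With \eqref{eq:transfer} and \eqref{eq:nocut}, this gives
\[
\E\big[1_{\mathcal E}\min\{1,\|\bs''_n-\bs'_n\|\}\big]\leq Ce^{(2\eta-c)n}.
\]
By \eqref{eq:transfer} and \eqref{eq:rho}, we also have $\E[1_{\mathcal E}(1+\rho_n+\rho_n')^4]\leq Ce^{2\eta n}$. Now \eqref{eq:philip} and the Cauchy--Schwarz inequality bound the expected distance on $\mathcal E$ by $Ce^{(2\eta-c/2)n}$. Take $\eta=c/8$, and apply Markov's inequality and Step~1.
\end{proof}

\subsection{Accuracy and consistency}
\begin{theorem}
\label{thm:upper}
There are constants $c_0,C_0,C$ with the following property. Assume \textbf{C1}--\textbf{C3}, $d\geq2$, $\varepsilon\leq1/e$ and
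\begin{equation}
\kappa^2\log(1/\varepsilon)\leq c_0.\label{eq:kappa}
\end{equation}
Then Algorithm~\ref{alg:main} satisfies
\[
\sup_{k\geq1}\E\dist(\hat\pi_k,\pi_k)\leq\varepsilon.
\]
For each $k$, it uses at most $e^{C\Gamma(\varepsilon,d)}$ points and evaluations of the maps $T_i,g_i$, and at most $d\,e^{C\Gamma(\varepsilon,d)}$ further operations on real numbers. In particular, for every $\eta>0$, the number of points is at most $d^{C(\eta)}\varepsilon^{-\eta}$.
\end{theorem}
\begin{proof}
Relabel the window as $1,\ldots,n$, where $n\leq W$. Once $C_0$ is fixed, we choose $c_0$ so that \eqref{eq:kappa} implies $\lambda+\kappa(V+1)\leq\bar\lambda$. Then $T_i(\cdot,\bv)$ is $\bar\lambda$-Lipschitz on $\cT$ for every $\bv\in\mathcal V$. Until $C_0$ is chosen, no constant depends on it.

We use Cauchy's estimate along complex lines in the following form. If a holomorphic function is bounded by $A$ on a ball of radius $r$, in any norm, then its homogeneous Taylor term of degree $l$ is at most $A(r'/r)^l$ at distance $r'$ from the center. This bound does not involve the dimension.

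\textit{Step 1: backward functions.} Let $\cS_i=\{\bs\in\cS:\|\bs-\ns_i\|\leq R_0\}$, and let $\cT_i$ be its open $1$-neighborhood in $\Cx^d$. For $\bv\in\mathcal V$, the map $T_i(\cdot,\bv)$ sends $\cS_{i-1}$ into $\cS_i$, and hence $\cT_{i-1}$ into $\cT_i$. Recombination only selects existing points. So every point at time $i$ is generated from $\ns_0$ by noise values in $\mathcal V$, and lies in $\cS_i$.

Fix a test function $\phi$ for the final time. Define $\Psi_n=\phi$ and
\[
\Psi_{i-1}(\bz)=\E\big[1_{\{\bv\in\mathcal V\}}\,(G_i\Psi_i)(T_i(\bz,\bv))\big],
\]
where the expectation is over a standard Gaussian $\bv$, with the actions held fixed. The functions $\Psi_i$ and $G_i\Psi_i$ are holomorphic on $\cT_i$ and bounded there by
\[
A=B\big(1+(R_0+1)^2\big)\leq CLB.
\]
Let $\nu_i$ be the unnormalized measure held by the algorithm after step $i$. Its mass, and that of each intermediate measure, is at most $B$. We bound the three contributions to $\nu_i\Psi_i-\nu_{i-1}\Psi_{i-1}$.

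\textit{Step 2: noise quadrature.} For $\bs\in\cS_{i-1}$, the function $\bv\mapsto(G_i\Psi_i)(T_i(\bs,\bv))$ is holomorphic and bounded by $A$ on the polydisc of radius $2\Delta$ about the center of each cube in $\mathcal V$. On the cube, it is within $2A4^{-L}$ of a polynomial of degree below $L$. Since the rule is positive and exact for that polynomial, this step contributes at most $4AB4^{-L}$.

\textit{Step 3: discarded children.} A list of at most $W$ standard Gaussian vectors has at most $L$ coordinates. It is within $\sqrt L/2$ of its list of centers. The probability that its cell is not admissible is therefore at most
\begin{equation}
\Prob(\chi^2_L>8L)\leq2^{L/2}e^{-2L}\leq e^{-L}.\label{eq:tail}
\end{equation}
Recombination preserves the mass of each cell. By induction, the mass of a cell at time $i$ is at most its Gaussian probability multiplied by $\prod_{l\leq i}\sup_{\cS}G_l$. The same bound holds for the discarded children, had they been weighted by $G_i$. This step thus contributes at most $ABe^{-L}$.

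\textit{Step 4: recombination.} Fix an admissible cell $\bc$ at time $i$. Let $\sigma(\bw)$ be the state obtained by starting on the nominal path at time $\max\{i-J,0\}$ and using the history $\bw$. Every point $(\bw_0,\bs)$ of the cell satisfies
\begin{equation}
\|\bs-\sigma(\bw_0)\|\leq R_0\bar\lambda^J\leq\tfrac18e^{-L/D}.\label{eq:remainder}
\end{equation}
When $i\leq J$, the left side is zero.

Let $\mathcal D$ be the polydisc of radius $2\Delta$ about $\bc$. Use the identity $T_l(\bz,\bv)=T_l(\bz,\bv')+\mathbf{K}_l(\bz)(\bv-\bv')$, with $\bv'$ the center of a cube. Induction along the history shows that $\sigma$ is holomorphic on $\mathcal D$, with
\begin{equation}
\|\sigma(\bw)-\sigma(\bc)\|\leq\frac{2\Delta M\sqrt m}{1-\bar\lambda}=\frac1{32}.\label{eq:sigma}
\end{equation}
Since $\sigma(\bc)\in\cS_i$, the ball of radius $1/2$ about $\sigma(\bw)$ lies in $\cT_i$.

Let $P(\bw,\cdot)$ be the Taylor polynomial of $\Psi_i$ about $\sigma(\bw)$, of degree below $D$. Its coefficients are holomorphic in $\bw\in\mathcal D$. For a point $(\bw_0,\bs)$ of the cell, \eqref{eq:remainder} gives
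\[
|\Psi_i(\bs)-P(\bw_0,\bs)|\leq A\sum_{l\geq D}\big(\tfrac14e^{-L/D}\big)^l\leq2Ae^{-L}.
\]
For this $\bs$ and every $\bw\in\mathcal D$, the bounds \eqref{eq:remainder} and \eqref{eq:sigma} give $\|\bs-\sigma(\bw)\|\leq1/4$. Hence $|P(\bw,\bs)|\leq2A$ on $\mathcal D$.

Now let $P^*$ be the Taylor polynomial of $P$ in the variable $\bw$ about $\bc$, of degree below $L$. Then $|P(\bw_0,\bs)-P^*(\bw_0,\bs)|\leq4A4^{-L}$. Thus $\Psi_i$ is within $6Ae^{-L}$ of $P^*$ at every point of the cell. The polynomial $P^*$ is a linear combination of the monomials that recombination preserves. Summing over the cells, this step contributes at most $12ABe^{-L}$.

\textit{Step 5: total error.} With the actions held fixed, let
\[
I(\phi)=\E\Big[\phi(T_{0,n}(\ns_0))\prod_{i=1}^nG_i(T_{0,i}(\ns_0))\Big],
\]
so that $\pi_k^{(n)}\phi=I(\phi)/I(1)$. By \eqref{eq:nominal}, \eqref{eq:tail} and the Cauchy--Schwarz inequality, $|I(\phi)-\Psi_0(\ns_0)|\leq CBe^{-L/2}$. Adding the contributions of Steps~2--4 over the window yields
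\begin{equation}
|\nu_n\phi-I(\phi)|\leq CL^2B^2e^{-L/2}\label{eq:unnorm}
\end{equation}
for all test functions, including $\phi=1$. We have $I(1)\geq1/B$, $|\hat\pi_k\phi|\leq1+R_0^2$, and
\[
\hat\pi_k\phi-\pi_k^{(n)}\phi=\frac{\nu_n\phi-I(\phi)+(\hat\pi_k\phi)\,(I(1)-\nu_n1)}{I(1)}.
\]
Hence $\dist(\hat\pi_k,\pi_k^{(n)})\leq CL^3B^3e^{-L/2}$. By the choice of $C_2$, this is at most $Ce^{-W}$ when $B\leq e^{C_1W}$.

If $k\leq W$, then $\pi_k^{(n)}=\pi_k$. Otherwise, we apply Proposition~\ref{prop:forget} with $n=W$. In both cases, \eqref{eq:B} shows that $\dist(\hat\pi_k,\pi_k)\leq Ce^{-\gamma W}$ outside an event of probability $Ce^{-\gamma W}$. On that event, we use the bound $2+R_0^2+\pi_k(\|\cdot-\ns_k\|^2)$ and the Cauchy--Schwarz inequality. We conclude that
\begin{equation}
(1+R_0^2)\,\E\dist(\hat\pi_k,\pi_k)\leq CW^2e^{-\gamma W/2}\leq\varepsilon,\label{eq:final}
\end{equation}
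where the last step fixes $C_0$.

\textit{Step 6: counting.} A history has $q\leq\min\{mJ,L\}$ coordinates. Since $D\leq C\sqrt{\ell\log(2\ell)}$, we have $J\leq C\ell/D$. Admissible cells are points of $\Delta\mathbb Z^q$ in a ball of radius $V$. By comparison of volumes, there are at most $(CL/q)^{q/2}$ of them. The number of monomials per cell is at most $(2eL/q)^q(d+1)^{D-1}$. The number $N$ of points after recombination therefore satisfies
\[
\log N\leq C\,\frac{\ell}{D}\log(2D)+(D-1)\log(d+1).
\]
If $d\geq1/\varepsilon$, then $x=1$ and $D=1$, and the right side is $O(\ell)$. Otherwise, $\log(d+1)\leq2b$ and $\ell=bx$, so both terms are $O(b\sqrt{x\log(2x)})$. In either case, $\log N\leq C\Gamma$.

The numbers of noise nodes and of time steps are polynomial in $\ell$, and $\Gamma\geq c\sqrt\ell$. Recombination has polynomial cost. This proves the bounds on evaluations and operations. The last claim follows from $C\sqrt{x\log(2x)}\leq\eta x+C(\eta)$.
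\end{proof}

A goal of \cite{ickf} is that the covariance reported by an inverse filter should cover its true error. Algorithm~\ref{alg:main} achieves this up to $\varepsilon$, and overstates the error by at most $\varepsilon$ as well.

\begin{corollary}
In Theorem~\ref{thm:upper}, suppose that $\|\cdot\|$ is the Euclidean norm. Let $\hat\bs_k$ and $\hat{\bm\Sigma}_k$ be the mean and covariance of $\hat\pi_k$. Then, for all $k$,
\[
\E\,\Big\|\E\big[(\bs_k-\hat\bs_k)(\bs_k-\hat\bs_k)^T\,\big|\,\ba_1,\ldots,\ba_k\big]-\hat{\bm\Sigma}_k\Big\|\leq\varepsilon.
\]
\end{corollary}
\begin{proof}
Let $\mathbf e$ be a real unit vector. The quadratic form of the matrix above at $\mathbf e$ is $(\pi_k-\hat\pi_k)\psi$, where $\psi(\bz)=(\mathbf e^T(\bz-\hat\bs_k))^2$. Since $\|\hat\bs_k-\ns_k\|\leq R_0$, we have $\psi/(1+R_0^2)\in\Phi_k$. Apply \eqref{eq:final}.
\end{proof}

\begin{remark}[Unknown initial estimate]
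Suppose that $\bs_0$ is random, independent of the noises, and within distance $M$ of a known point $\ns_0\in\cS$. Then \eqref{eq:nominal} still holds, and so does Theorem~\ref{thm:upper} for all $k\geq W$. The algorithm does not need the law of $\bs_0$.
\end{remark}

\subsection{A matching lower bound}
An $N$-point rule produces moment matrices of rank at most $N$. This is the classical source of lower bounds in cubature \cite{stroud}. Our task is to build a contracting filter in dimension $d$ whose posterior has a moment matrix of size $e^{c\Gamma}$ with no very small eigenvalue. The bound holds even for one fixed test function, so it also applies to particle filters under their usual error criterion.

\begin{theorem}
\label{thm:lower}
There are constants $c,\ell_0$ such that the following holds for all $\ell\geq\ell_0$ and $d\geq\ell$. There exist a time $k$ and a forward filter on $\R^d$ that satisfies \textbf{C1}--\textbf{C2} in the Euclidean norm with $\kappa=0$. For any action maps satisfying \textbf{C1} and \textbf{C3}, and any $N$-point cubature filter with $N\leq e^{c\Gamma(\varepsilon,d)}$, some non-random $\phi\in\Phi_k$ has
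\[
\E|\hat\pi_k\phi-\pi_k\phi|>\varepsilon.
\]
\end{theorem}
\begin{proof}
\textit{Step 1: the forward filter.} Take integers $D\geq2$ and $r\geq1$, to be chosen below, such that
\begin{equation}
1+2D^{r+1}\leq d.\label{eq:dim}
\end{equation}
Put $n=rD$, and divide $\{1,\ldots,n\}$ into $D$ blocks of length $r$. For each block, consider the vectors $\alpha\in\{0,\ldots,D-1\}^n$ supported on it. Let $\Omega$ be the disjoint union of these $D$ families. It has $D^{r+1}$ members, each with $\sum_i\alpha_i\leq n$. Set $\alpha_0=0$.

The state consists of a scalar $\xi$ and a vector $\bZ=(\bZ_\alpha)_{\alpha\in\Omega}$ with $\bZ_\alpha\in\R^2$. Unused coordinates are kept at zero, and $\cS=\R^d$. Initially, $\xi=0$ and $\bZ_\alpha=D^{-(r+1)/2}(1,0)^T$. Let $\theta_i$ be the first coordinate of $\bv_i$, and let $\mathrm{Rot}(\cdot)$ denote a planar rotation. At time $i+1$, for $0\leq i\leq n$, the filter performs the simultaneous updates
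\begin{equation}
\xi\leftarrow\theta_{i+1},\qquad
\bZ_\alpha\leftarrow c_1e^{-2\alpha_i}\,\mathrm{Rot}(\alpha_i\xi)\,\bZ_\alpha\,e^{-\bZ^T\bZ}.\label{eq:hard}
\end{equation}
At later times, it outputs zero.

The gain does not depend on the state and has norm at most $1$. On the set where the imaginary part of the state has norm below $2$, the matrices $e^{-2\alpha_i}\mathrm{Rot}(\alpha_i\xi)$ have norm at most $1$, and $\bZ e^{-\bZ^T\bZ}$ is bounded by an absolute constant. For small $c_1\leq1$, each $F_i$ is therefore bounded by $\lambda$ on this set. By Cauchy's estimate, it is $\lambda$-Lipschitz on $\cT$.

Along real trajectories, the lengths of the $\bZ_\alpha$ are not random, and $|\bZ|\leq1$. Write $\theta=(\theta_1,\ldots,\theta_n)$. At time $k=n+1$,
\[
\bZ_\alpha=A_\alpha\big(\cos\langle\alpha,\theta\rangle,\ \sin\langle\alpha,\theta\rangle\big)^T,\qquad
A_\alpha\geq D^{-(r+1)/2}(c_1/e)^{n+1}e^{-2n}\geq e^{-Cn}.
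\]

\textit{Step 2: a large moment matrix.} The functions $(Z_{\alpha,1}\pm\mathrm{i}Z_{\alpha,2})e^{-\bZ^T\bZ}$ are bounded on $\cT$ by an absolute constant. Every $\beta\in\{0,\ldots,D-1\}^n$ is a sum of $D$ members of $\Omega$, one from each block. Multiply the corresponding $D$ functions and scale the product down. This gives holomorphic functions $\chi_\beta^\pm$, bounded by $1$ on $\cT$, such that
\[
\chi_\beta^\pm(\bs_k)=A\,e^{\pm\mathrm{i}\langle\beta,\theta\rangle}
\]
with a common constant $A=e^{-CnD}$. Each product $\phi_{\beta\beta'}=\chi^+_\beta\chi^-_{\beta'}$ belongs to $\Phi_k$.

Consider the $D^n\times D^n$ Hermitian matrix $\mathbf H=(\pi_k\phi_{\beta\beta'})$. The posterior law of $\theta$ dominates $B^{-2}$ times its prior law. In turn, the prior dominates $c^n$ times the uniform law on $[-\pi,\pi]^n$, under which the exponentials are orthonormal. Thus
\[
\mathbf H\succeq A^2B^{-2}c^n\,\mathbf I.
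\]
On the other hand, $\hat{\mathbf H}=(\hat\pi_k\phi_{\beta\beta'})$ is a sum of $N$ matrices of rank at most one. If $N<D^n$, it has a null vector, and so
\[
\sum_{\beta,\beta'}|\hat\pi_k\phi_{\beta\beta'}-\pi_k\phi_{\beta\beta'}|\geq\|\hat{\mathbf H}-\mathbf H\|\geq A^2B^{-2}c^n.
\]
By \eqref{eq:B}, we have $B\leq e^{C_1k}$ with probability at least $1/2$. Take expectations, and divide by the number $D^{2n}$ of terms. We find that, whenever $N<D^{rD}$, some fixed $\phi_{\beta\beta'}$ has expected error greater than $\exp(-C_3rD^2)$. We may take $C_3\geq3$.

\textit{Step 3: the parameters.} Recall that $x=\ell/b$. For a small constant $c_2<1$, choose
\[
r=\max\Big\{1,\Big\lfloor\frac{c_2b}{\log(2x)}\Big\rfloor\Big\},\qquad
D=\Big\lfloor\sqrt{\ell/(C_3r)}\Big\rfloor.
\]
Then $C_3rD^2\leq\ell$, so the error found in Step~2 exceeds $\varepsilon$. Also $\ell/r\geq\min\{\ell,x\log(2x)/c_2\}$, so $D\geq2$ when $c_2$ is small and $\ell_0$ is large.

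We check \eqref{eq:dim}. If $r=1$, then $1+2D^2\leq\ell\leq d$. If $r\geq2$, then $r\geq c_2b/(2\log(2x))$, which gives $D^2\leq(2x)^2/c_2$. Hence, for small $c_2$,
\[
\log(1+2D^{r+1})\leq3r\log D\leq3c_2\big(1+\log(1/c_2)\big)b\leq\log d.
\]

Finally, $d\geq\ell$ implies $b\geq\log\ell\geq\frac12\log(2x)$. So $r$ is comparable to $b/\log(2x)$, $D$ to $\sqrt{x\log(2x)}$, and $\log D$ to $\log(2x)$. It follows that $\log(D^{rD})>c\,b\sqrt{x\log(2x)}=c\,\Gamma$ for a suitable $c$.
\end{proof}

\begin{remark}[Regimes]
\label{rem:regimes}
For $\kappa=0$, Theorems~\ref{thm:upper} and \ref{thm:lower} give the following worst-case numbers of points, for fixed $p\geq1$ and $0<a<1$:
\[
\begin{array}{ll}
\exp\big(\Theta(\sqrt\ell\,\log\ell)\big)&\text{if }d=\lceil\ell^p\rceil,\\[2pt]
\exp\big(\Theta(\ell^{(1+a)/2}\sqrt{\log\ell}\,)\big)&\text{if }d=\lceil\exp(\ell^a)\rceil,\\[2pt]
\exp(\Theta(\ell))&\text{if }d\geq1/\varepsilon.
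\end{array}
\]
In the first two regimes, the count grows more slowly than any power of $1/\varepsilon$.
\end{remark}

\subsection{The cost of non-additive noise}
For a state-dependent gain, Theorem~\ref{thm:upper} covers accuracies down to $\exp(-c_0/\kappa^2)$. Some such limit is unavoidable. A rare run of large Gaussian noise values can make the forward filter expand, and at high accuracy these runs determine the cost.

\begin{theorem}
\label{thm:gain}
Fix $0<\kappa\leq(1-\lambda)/(2\sqrt m)$.
\begin{enumerate}
\item[(a)] Under \textbf{C1}--\textbf{C3}, for every $d$ and $\varepsilon\leq1/e$, a deterministic cubature filter with positive weights and at most $e^{C\ell^2}$ points achieves $\sup_k\E\dist(\hat\pi_k,\pi_k)\leq\varepsilon$.
\item[(b)] There is $c_\kappa>0$ such that, for all sufficiently small $\varepsilon$, there exist a dimension $d$, a time $k$, and a forward filter satisfying \textbf{C1}--\textbf{C2} in the Euclidean norm, with the following property. For any action maps satisfying \textbf{C1} and \textbf{C3}, every cubature filter with at most $e^{c_\kappa\ell^2}$ points has $\E\dist(\hat\pi_k,\pi_k)>\varepsilon$.
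\end{enumerate}
\end{theorem}
\begin{proof}
(a) Keep $W,L,V$ of the form \eqref{eq:par}--\eqref{eq:par2}, and compute $I(\phi)$ directly as an integral over the noises in the window. The complement of the ball $\sum_i|\bv_i|^2\leq V^2$ contributes at most $CBe^{-L/2}$. On the ball, the states stay within $R_0$ of the nominal path, and every product of distinct $\Lambda_i$ is at most
\[
\exp\Big(\sum_i|\bv_i|\Big)\leq e^{V\sqrt W}\leq e^{CW}.
\]
When $B\leq e^{C_1W}$, the integrand is therefore $e^{CW}$-Lipschitz on the ball, uniformly in $\phi$. Partition the ball by a grid of mesh $e^{-C'W}$. Put one node in each piece, weighted by the Gaussian mass of the piece. For large $C'$, this gives \eqref{eq:unnorm} whenever $B\leq e^{C_1W}$. The dimension of integration is at most $mW$, so there are at most $e^{CW^2}$ nodes. The rest of Step~5 in the proof of Theorem~\ref{thm:upper} does not use \eqref{eq:kappa}, and applies unchanged.

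(b) In this part, constants may also depend on $\kappa$. Fix an integer $n$, and put $d_0=1$ and $d_i=2d_{i-1}^2$. The state is $(\xi,\bZ)\in\cS=\R^{1+d_n}$. At time $i$, only the first $d_i$ coordinates of $\bZ$ are used. Let $\theta_i$ be the first coordinate of $\bv_i$, and let $\mathbf e(\xi)=(\cos\xi,\sin\xi)^T$. Starting from $\xi_0=0$ and $\bZ_0=1$, define, for $1\leq i\leq n$,
\[
\xi_i=\theta_i,\qquad
\bZ_i=\kappa_1\theta_i\,\frac{\mathbf e(\xi_{i-1})\otimes\bZ_{i-1}\otimes\bZ_{i-1}}{5+\bZ_{i-1}^T\bZ_{i-1}}.
\]
At later times, the filter outputs zero. Here $F_i=0$, so $\ns_n=\mathbf 0$.

Where the imaginary part of the state has norm below $2$, we have $|5+\bZ^T\bZ|\geq1+|\mathrm{Re}\,\bZ|^2$. The fraction is then bounded by an absolute constant. By Cauchy's estimate, \textbf{C2} holds when $\kappa_1$ is a small multiple of $\kappa$.

Let $\mathcal H$ be the event that $\theta_1,\ldots,\theta_n$ all lie in $[6/\kappa_1,6/\kappa_1+1]$. Its prior probability is at least $e^{-Cn}$. On $\mathcal H$, induction gives $|\bZ_i|\geq1$, and the directions $\mathbf U_i=\bZ_i/|\bZ_i|$ satisfy $\mathbf U_i=\mathbf e(\xi_{i-1})\otimes\mathbf U_{i-1}\otimes\mathbf U_{i-1}$. For two independent copies conditioned on $\mathcal H$,
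\[
\langle\mathbf U_n,\mathbf U_n'\rangle=\prod_{i=1}^{n-1}\big(\cos(\theta_i-\theta_i')\big)^{2^{n-1-i}}.
\]
The differences $\theta_i-\theta_i'$ are independent and have a bounded density on $[-1,1]$. Hence $\E\cos^{2q}(\theta_i-\theta_i')\leq Cq^{-1/2}$ for integers $q\geq1$. The matrix $\bm\Sigma=\E[\mathbf U_n\mathbf U_n^T\mid\mathcal H]$ thus has trace $1$, while its squared Frobenius norm is
\[
\|\bm\Sigma\|_F^2=\E\langle\mathbf U_n,\mathbf U_n'\rangle^2\leq C^n2^{-(n-1)(n-2)/4}.
\]

Given $N$ points at time $k=n$, let $\bm\Pi$ be the orthogonal projection onto the span of their $\bZ$-components. If $N\leq e^{cn^2}$, with $c$ small and $n$ large, then
\[
\operatorname{tr}(\bm\Pi\bm\Sigma)\leq\sqrt N\,\|\bm\Sigma\|_F\leq1/2.
\]
The function $\phi=\bZ^T(\mathbf I-\bm\Pi)\bZ$ belongs to $\Phi_n$, vanishes at all $N$ points, and is non-negative on $\cS$. The posterior dominates $B^{-2}$ times the prior, so $\pi_n\phi\geq B^{-2}\Prob(\mathcal H)/2$. By \eqref{eq:B}, we obtain $\E\dist(\hat\pi_n,\pi_n)>e^{-Cn}$. Choose $n=\lfloor\ell/C\rfloor$.
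\end{proof}

\begin{remark}[Scope of the lower bounds]
Theorems~\ref{thm:lower} and \ref{thm:gain}(b) are worst-case statements over the time-varying recursions \eqref{eq:state} that satisfy our conditions. We do not claim that the hard instances are CKFs of a physical system. The instance in Theorem~\ref{thm:gain}(b) has a very large dimension, and its test function depends on the chosen points. That theorem therefore says nothing about Monte Carlo estimation of one fixed expectation.
\end{remark}

\section{Example systems}
\label{sec:examples}

\subsection{An exact Bayesian attacker}
Let the defender be a Markov chain on $\{0,\ldots,d\}$ with positive transition probabilities satisfying $P_{ij}\geq\delta P_{i'j}$ for all $i,i',j$. Suppose that the sensor satisfies $|\mathbf R^{-1/2}h(i)|\leq H$, and that the attacker runs the exact Bayes filter. Represent its belief $p$ by $s_i=\log(p_i/p_0)$. For a small $r>0$, use the norm
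\[
\|\bz\|=r^{-1}\max_{0\leq i,j\leq d}|z_i-z_j|,\qquad z_0=0.
\]
The measurement update adds an affine function of $\mathbf y_k$ to $\bs$. Thus $\kappa=0$ and $\|\mathbf K_k\|\leq2H/r$.

Up to a common additive term, the prediction step has components $\log\sum_iP_{ij}e^{z_i}$, which are holomorphic on $\cT$. Their derivatives are $w_{ji}=P_{ij}e^{z_i}/\sum_lP_{lj}e^{z_l}$. At a real point, each row $w_{j\cdot}$ is a probability vector that dominates $\delta p$. The derivative therefore has norm at most $1-\delta$. Moving into $\cT$ multiplies each $w_{ji}$ by $1+O(r)$. For small $r$, the map $F_k$ is consequently $(1-\delta/2)$-Lipschitz on $\cT$.

If the action is the posterior mean of a bounded function, then \textbf{C3} holds as well. None of the constants depends on the number of states. Theorem~\ref{thm:upper} thus computes the exact inverse filter to any accuracy $\varepsilon$ with at most $d^{C(\eta)}\varepsilon^{-\eta}$ points at every time.

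\subsection{A CKF attacker}
Consider the model of \cite{ickf}, with dynamics $f$, sensor $h$, action map $g$, and positive definite noise covariances $\mathbf Q$ and $\mathbf R$. Let $f=\delta f_0$. Suppose that $f_0,h,g$ are bounded and holomorphic on a complex strip around $\R^{n_x}$.

Let $\bm\Sigma_*$ be the covariance returned by the CKF measurement update from the predicted moments $(\mathbf 0,\mathbf Q)$. It is a Schur complement of a positive definite matrix, and so is positive definite. Take
\[
\cS=\R^{n_x}\times\{\bm\Sigma:\ \bm\Sigma_*/2\preceq\bm\Sigma\preceq2\bm\Sigma_*\}.
\]
On a thin complex neighborhood of $\cS$, the Cholesky factor is holomorphic and the cubature points stay in the strip. The predicted moments are then within $O(\delta)$ of $(\mathbf 0,\mathbf Q)$, where the measurement update is holomorphic. For small $\delta$, the set $\cS$ is invariant. After the norm is rescaled, Cauchy's estimate gives \textbf{C1}--\textbf{C3} with $\lambda=1/2$ and $\kappa=O(\delta)$.

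Theorem~\ref{thm:upper} then applies down to $\varepsilon=\exp(-c/\delta^2)$, and Theorem~\ref{thm:gain}(a) applies at all accuracies. In this example the constants depend on the model. Each point carries its own copy of the attacker's covariance, so the plug-in approximation of that covariance in \cite{ickf} is not needed.

\section{Summary}
\label{sec:summary}
We studied analytic, contracting forward filters with bounded analytic action maps and noises of fixed dimensions. With a state-independent gain, the exact inverse filter can be followed for all time with $\exp(O(\Gamma(\varepsilon,d)))$ positively weighted points. For $d\geq\log(1/\varepsilon)$, no cubature filter improves the order of this exponent in the worst case. The exponential dependence of the inverse QKF on the state dimension is thus not inherent in this class of problems. The upper bound extends to a state-dependent gain down to accuracy $\exp(-c_0/\kappa^2)$. For fixed $\kappa>0$ and $\varepsilon\to0$, the best dimension-free count is instead $\exp(\Theta(\log^2(1/\varepsilon)))$. The constants in our upper and lower exponents do not match and have not been optimized, and we have not tested the filter numerically.

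\end{document}
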